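\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cl}{\mathrm{Cl}}

\title{Exponential Substriping Bounds for Piggybacking Codes\\ with Optimal Linear Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piggybacking builds a storage code by adding functions of earlier instances of a base code to later ones. We consider $(n,k)$ piggybacking codes with a scalar MDS base code, linear piggybacks and linear repair, in which any $d>k$ helpers can repair a node at the cut-set bound. Hulett and Wootters proved that for $k\ge 3$ one symbol per helper does not suffice. We prove that the number of symbols per helper, and hence of substripes, must be exponential in $k$. For $d\ge 2k-2$, where general MDS codes need only one symbol per helper, piggybacking codes need at least $2^{k-2}$. For $d\ge 2k+2$ this is tight within a factor of two: we give explicit codes with $2^{k-1}$ symbols per helper, for every length $n>d$ and every field of size at least $n$. When the rate tends to one and $d-k\to\infty$, we show that the minimum is $2^{(1+o(1))k}$, against $2^{o(k)}$ for general codes.
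\end{abstract}

\section{Introduction}
A distributed storage system spreads a file over $n$ nodes so that any $k$ of them can recover it. When a node is lost, its contents are rebuilt from data sent by $d$ helper nodes. The cut-set bound of \cite{dimakis} limits how small this download can be, and many codes are known to meet it. They do so by dividing each node into \emph{substripes}. The number of substripes is one of the main costs of such a code.

The \emph{piggybacking} framework of Rashmi, Shah and Ramchandran \cite{rsr} is a simple way to reduce the download. It stores several instances of a base code and adds functions of earlier instances to later ones. The instances can be decoded one after another, so the fault tolerance of the base code is preserved automatically.

Hulett and Wootters \cite{hw} showed that this simplicity has a price. For $k\ge3$, a linear piggybacking code with a scalar base code cannot meet the cut-set bound from arbitrary sets of $d>k$ helpers that send one symbol each, although general codes can when $d$ is large. Their theorem leaves open whether two symbols per helper, or some other small number, would be enough. We show that the number needed is exponential in $k$.

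\subsection{Our Contributions}
We work in the model of \cite{hw}: the base code is a scalar MDS code over $\F_q$, and the piggybacks and repair schemes are $\F_q$-linear. We place no restriction on the number of substripes. The results below concern codes in which any $d>k$ helpers repair any node at the cut-set bound.

\begin{enumerate}
\item \textbf{An exponential lower bound.} Each helper must send at least $2^{k-2}$ symbols if $d\ge2k-2$. For every $d$ it must send at least $\rho^{k-2}$ symbols, where $\rho\ge5/4$ depends only on $d-k$ and tends to $2$ as $d-k$ grows. These bounds hold over every finite field.
\item \textbf{A construction within a factor of two.} For $d\ge2k+2$ and $q\ge n$, we give an explicit piggybacking of a Reed--Solomon code in which each helper sends $2^{k-1}$ symbols.
\item \textbf{The exponent at high rate.} Products of these codes show that the minimum number of symbols per helper is $2^{(1+o(1))k}$ when $n-k=o(k)$ and $d-k\to\infty$. For $d=n-1$ and $k\ge3$, it is $2^{\Theta(k)}$ at every rate.
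\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} describes the model, and Section~\ref{sec:related} compares our results with earlier ones. Section~\ref{sec:char} translates optimal repair into a statement about nilpotent matrices. We prove the lower bounds in Section~\ref{sec:lower} and give the constructions in Section~\ref{sec:upper}. Section~\ref{sec:concl} lists the remaining gaps.

\section{Setup and Preliminaries}\label{sec:setup}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. Throughout,
\[2\le k<d\le n-1,\qquad s=d-k+1\ge2.\]
An empty intersection of subspaces is the whole space, and an empty product of operators is the identity.

\subsection{Erasure Coding and Optimal Repair}
An $(n,k)$ \emph{MDS array code with $t$ substripes} is an $\F_q$-linear subspace of $(\F_q^t)^n$ of dimension $kt$ in which any $k$ of the blocks $c_1,\dots,c_n$ determine the codeword. Node $\ell$ stores the column vector $c_\ell$.

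A \emph{linear repair scheme} for node $j$ from a set $S\not\ni j$ consists of $\F_q$-linear maps $\phi_\ell:\F_q^t\to\F_q^{b_\ell}$, for $\ell\in S$, whose values $\phi_\ell(c_\ell)$ determine $c_j$. By linearity, this means that every codeword satisfies
\begin{equation}\label{eq:repair}
\phi_\ell(c_\ell)=0\ \text{ for all }\ell\in S\quad\Longrightarrow\quad c_j=0.
\end{equation}
The \emph{bandwidth} of the scheme is $\sum_\ell b_\ell$. For $|S|=d$, the cut-set bound \cite{dimakis} says that the bandwidth is at least $dt/s$. We call a linear scheme \emph{optimal} if equality holds, and we write
\[\beta=t/s\]
for the download per helper. A code is \emph{optimal in the ``any $d$'' regime} if every node has an optimal scheme from every set of $d$ other nodes. The \emph{perfect bandwidth} of \cite{hw} is the case $\beta=1$.

\subsection{Piggybacking}
\begin{definition}[\cite{rsr,hw}]\label{def:pb}
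Let $F\in\F_q^{k\times n}$ generate an MDS code, called the base code. A \emph{piggybacking code} with $t$ substripes encodes message chunks $a_0,\dots,a_{t-1}\in\F_q^k$ by storing
\[a_iF+\sum_{h<i}a_hP^{(h,i)}\in\F_q^n\]
across the $n$ nodes as substripe $i$. The matrices $P^{(h,i)}\in\F_q^{k\times n}$ are arbitrary.
\end{definition}

Such a code is an MDS array code. It will be convenient to describe it node by node. Let $\cR$ be the ring of lower triangular $t\times t$ matrices with constant diagonal. Sending $B\in\cR$ to its diagonal entry $\bar B$ is a ring homomorphism onto $\F_q$, which we call \emph{reduction}. Its kernel is a nilpotent ideal. Hence a square matrix over $\cR$ is invertible over $\cR$ whenever its reduction is invertible.

\begin{observation}\label{obs:ring}
Let $x_i\in\F_q^t$ list the $i$th symbols of the $t$ message chunks. Piggybacking codes are exactly the codes of the form $c_\ell=\sum_{i=1}^kB_{\ell,i}x_i$, where $(B_{\ell,i})$ is an $n\times k$ matrix over $\cR$ whose reduction is the transpose of an MDS generator matrix.
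\end{observation}

\section{Related Work and Our Results}\label{sec:related}
Most work on piggybacking since \cite{rsr} has been constructive; examples are \cite{sg,yhw,shi22}. The recent codes of \cite{shi26} lower the bandwidth further by mixing symbols of different parity nodes, which takes them outside Definition~\ref{def:pb}.

The closest work to ours is \cite{hw}. In our notation, its main theorem says that a piggybacking code with $k\ge3$ that is optimal in the ``any $d$'' regime has $\beta\ge2$. It also shows that $\beta=1$ is possible for $k=2$ over large fields. We know of no later improvement of this lower bound that uses the piggybacking structure.

\paragraph{Known lower bounds.}
Bounds for general MDS array codes with optimal repair were proved in \cite{twb,gtc,ag}. The strongest of these, due to Alrabiah and Guruswami \cite{ag}, gives $t\ge\exp(\Omega(k/s))$ when applied to $d+1$ nodes. Any bound for general codes must weaken as $s$ grows. Over large enough fields, product-matrix codes \cite{rsk} have $t=s$ for $d\ge2k-2$, and the codes of \cite{lwhy} have $t=s^{\lceil n/(s+1)\rceil}$ for all $d$. Larger bounds are known for a different restricted class, namely scalar codes over an extension field that are repaired over a subfield \cite{tyb,fqxf}. As in \cite{hw}, our symbols of $\F_q$ are indivisible.

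\paragraph{Earlier techniques.}
Lemma~\ref{lem:tofamily} is the reduction of Tamo, Wang and Bruck \cite{twb} to what \cite{ag} calls an MSR subspace family, carried out inside $\cR$. Counting linearly independent matrix products goes back to \cite{gtc}, and spaces of maps that preserve the repair subspaces are the main tool of \cite{ag}. We use both ideas in Theorem~\ref{thm:lower}(c). The extremal subspaces of Section~\ref{sec:potential} are modeled on the Harder--Narasimhan filtration \cite{hn}.

Our first construction exchanges the two variables of a polynomial, a device from product-matrix codes \cite{rsk,dw}. Its algebraic ingredient is in the spirit of the exterior-algebra codes of \cite{dw} and the cascade codes of \cite{em}. Our second construction uses tensor products and Vandermonde parity checks in the manner of Ye and Barg \cite{yb}.

\subsection{Our Results}
Put
\[\rho_s=1+\Bigl(1-\frac1s\Bigr)s^{-1/(s-1)}.\]
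Then $\rho_s\ge5/4$ for $s\ge2$, and $\rho_s=2-O((\log s)/s)$. For piggybacking codes that are optimal in the ``any $d$'' regime we prove the following; see also Table~\ref{table:results}.
\begin{itemize}
\item Non-achievability, over every finite field (Theorem~\ref{thm:lower}):
\begin{itemize}
\item $\beta\ge2^{k-2}$ for $d\ge2k-2$.
\item $\beta\ge\rho_s^{k-2}$ and $t\ge2^{k/2}$ for every $d>k$.
\end{itemize}
\item Achievability:
\begin{itemize}
\item $\beta=2^{k-1}$ for $d\ge2k+2$ and $q\ge n$ (Theorem~\ref{thm:lowrate}).
\item $t\le2^ns^{5n/s}$ for every $d>k$ and $q\ge n+s-1$ (Theorem~\ref{thm:allrate}).
\end{itemize}
\end{itemize}
For example, take $k=10$ and $d=22$. General codes need only $13$ substripes, and \cite{hw} implies that piggybacking codes need at least $26$. We show that they need at least $3328$, and that $6656$ suffice.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
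\begin{tabular}{|l|l|l|l|}
\hline
& General: achievable & Piggybacking: necessary & Piggybacking: achievable\\
\hline
$d\ge2k+2$ & $s$ \cite{rsk} & $s\,2^{k-2}$ & $s\,2^{k-1}$\\
\hline
$n-k=o(k)$, $s\to\infty$ & $2^{o(k)}$ \cite{lwhy} & $2^{(1-o(1))k}$ & $2^{(1+o(1))k}$\\
\hline
every $d>k$ & $s^{\lceil n/(s+1)\rceil}$ \cite{lwhy} & $\max\{s\rho_s^{k-2},\,2^{k/2}\}$ & at most $2^ns^{5n/s}$\\
\hline
\end{tabular}
\caption{Number of substripes for optimal linear repair in the ``any $d$'' regime. The last two columns are proved here. The constructions assume a large enough field.}\label{table:results}
\end{table}

\section{Characterization of Repair Schemes}\label{sec:char}
The lower bounds and the high-rate construction both pass through the following object.

\begin{definition}\label{def:family}
A \emph{nilpotent $(m,s)$-family} of dimension $t\ge1$ consists of a $t$-dimensional space $W$ over $\F_q$, subspaces $T_1,\dots,T_m$ with quotient maps $\pi_j:W\to W/T_j$, and operators $N_{u,j}$ on $W$, for $u\in[s-1]$ and $j\in[m]$, such that:
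\begin{enumerate}
\item[(N1)] all the $N_{u,j}$ are strictly lower triangular in one basis;
\item[(N2)] $N_{u,i}T_j\subseteq T_j$ whenever $i\ne j$;
\item[(N3)] for each $j$, the map $v\mapsto(\pi_jv,\pi_jN_{1,j}v,\dots,\pi_jN_{s-1,j}v)$ is a bijection $W\to(W/T_j)^s$.
\end{enumerate}
\end{definition}

By (N3), each $T_j$ has codimension $t/s$.

\begin{lemma}\label{lem:tofamily}
Let $\Omega$ be a set of $d+1$ nodes of an $(n,k)$ piggybacking code with $t$ substripes, and let $1\le m\le k-1$. Suppose that $m$ nodes of $\Omega$ each have an optimal repair scheme from the other $d$ nodes of $\Omega$. Then there is a nilpotent $(m,s)$-family of dimension $t$ over the same field.
\end{lemma}
\begin{proof}
Number the nodes of $\Omega$ as $1,\dots,k+s$, starting with the $m$ repairable ones. In Observation~\ref{obs:ring}, the rows of nodes $1,\dots,k$ form an invertible matrix over $\cR$. Therefore
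\[c_{k+1+u}=\sum_{i=1}^kB_{u,i}c_i\qquad(0\le u\le s-1)\]
for some new matrices $B_{u,i}\in\cR$. The base code is MDS, so every $\bar B_{u,i}$ is nonzero and every $B_{u,i}$ is a unit of $\cR$. Multiplying the contents of a node by a unit does not affect repair. Doing so first on nodes $1,\dots,k$ and then on the others, we may assume that $B_{0,i}=I$ and $B_{u,k}=I$ for all $i$ and $u$.

Fix $j\in[m]$, and let $L_\ell$ be the kernel of the map that helper $\ell$ uses to repair $j$. Consider any $s$ helpers. The codewords that vanish on the other $k-1$ helpers form a $t$-dimensional space on which $c\mapsto c_j$ is injective. By \eqref{eq:repair}, the codimensions of these $s$ kernels add up to at least $t$. All $d$ codimensions add up to at most $dt/s$, so by averaging every $s$ of them add up to exactly $t$. Since $s<d$, each equals $t/s$.

Applying \eqref{eq:repair} to codewords with $c_i=0$ for $i\in[k]\setminus\{j\}$ shows that
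\begin{equation}\label{eq:bij}
\F_q^t\to\bigoplus_{u=0}^{s-1}\F_q^t/L_{k+1+u},\qquad v\mapsto(B_{u,j}v+L_{k+1+u})_u
\end{equation}
is injective, and hence bijective. Now let $i\in[k]\setminus\{j\}$ and $c_i\in L_i$. By \eqref{eq:bij} we can choose $c_j$ so that $B_{u,j}c_j+B_{u,i}c_i\in L_{k+1+u}$ for every $u$. Set the other blocks among $c_1,\dots,c_k$ to zero. Then every helper sends zero, so $c_j=0$. This proves $B_{u,i}L_i\subseteq L_{k+1+u}$, and comparing dimensions gives
\[B_{u,i}L_i=L_{k+1+u}\qquad(i\in[k]\setminus\{j\},\ 0\le u\le s-1).\]
The cases $u=0$ and $i=k$ show that all the $L_\ell$ are the same subspace. Call it $T_j$. Then $B_{u,i}$ preserves $T_j$ for $i\ne j$.

Finally, let $N_{u,j}=B_{u,j}-\bar B_{u,j}I$. Properties (N1) and (N2) are immediate. Property (N3) follows from \eqref{eq:bij} by subtracting multiples of the component $u=0$ from the other components.
\end{proof}

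In the other direction, a family with one member per node gives a code.

\begin{lemma}\label{lem:tocode}
Suppose that $q\ge n+s-1$ and that there is a nilpotent $(n,s)$-family of dimension $t$ over $\F_q$. Then there is an $(n,k)$ piggybacking code over $\F_q$ with $t$ substripes that is optimal in the ``any $d$'' regime.
\end{lemma}
\begin{proof}
Identify $W$ with $\F_q^t$ using the basis in (N1). Choose distinct $\alpha_1,\dots,\alpha_n,\gamma_1,\dots,\gamma_{s-1}\in\F_q$, and define the code by
\begin{equation}\label{eq:checks}
\sum_{\ell=1}^n\alpha_\ell^p\,c_\ell+\sum_{u=1}^{s-1}\gamma_u^p\sum_{\ell=1}^nN_{u,\ell}c_\ell=0\qquad(0\le p<n-k).
\end{equation}
The parity-check matrix has entries in $\cR$ and reduces to a Vandermonde matrix. We can therefore solve over $\cR$ for the last $n-k$ blocks, and Observation~\ref{obs:ring} shows that this is a piggybacking code.

To repair $j$ from a set $S$ of $d$ helpers, let helper $\ell$ send $\pi_jc_\ell$, which is $t/s$ symbols. Suppose that all of these vanish. Applying $\pi_j$ to \eqref{eq:checks} gives a Vandermonde system in the unknowns $\pi_jc_\ell$, for $\ell\notin S$, and $\pi_j\sum_\ell N_{u,\ell}c_\ell$, for $u\in[s-1]$. There are $(n-d)+(s-1)=n-k$ unknowns, so all are zero. Thus every $c_\ell$ lies in $T_j$, and (N2) gives $\pi_jN_{u,j}c_j=0$ for every $u$. By (N3), $c_j=0$.
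\end{proof}

\section{Non-achievability with Few Substripes}\label{sec:lower}
Our main theorem needs only $k-1$ repair schemes inside one set of $d+1$ nodes. In particular, it applies to every piggybacking code that is optimal in the ``any $d$'' regime.

\begin{theorem}\label{thm:lower}
Let $2\le k<d\le n-1$, and consider an $(n,k)$ piggybacking code with $t$ substripes. Suppose that, in some set of $d+1$ nodes, $k-1$ nodes each have an optimal linear repair scheme from the other $d$. Then $\beta=t/s$ and $t$ satisfy:
\begin{enumerate}
\item[(a)] $\beta\ge\sum_{a=0}^{s-1}\binom{k-2}{a}$, and in particular $\beta\ge2^{k-2}$ if $d\ge2k-2$;
\item[(b)] $\beta\ge\rho_s^{k-2}$;
\item[(c)] $t\ge2^{k/2}$.
\end{enumerate}
\end{theorem}

For the rest of the section, put $m=k-1$ and fix the nilpotent $(m,s)$-family given by Lemma~\ref{lem:tofamily}. Define
\[K_j=\bigcap_{u=1}^{s-1}\ker N_{u,j},\qquad K_Z=\bigcap_{j\in Z}K_j\quad(Z\subseteq[m]).\]
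By (N3),
\begin{equation}\label{eq:disjoint}
T_j\cap K_j=0,\qquad\text{and so}\qquad\dim K_j\le\beta.
\end{equation}

The plan is to find, for each set $A\subseteq[m-1]$, a nonzero vector that lies in $T_j$ for $j\in A$ and in $K_j$ for $j\notin A$. Such vectors are linearly independent and all lie in $K_m$. Nilpotency supplies one whenever $\bigcap_{j\in A}T_j\ne0$, which gives (a). For small $s$ these intersections may be zero. We then replace vectors by operators to get (c), and by subspaces that lie mostly in the $T_j$ to get (b).

\subsection{Counting Independent Vectors}
\begin{lemma}\label{lem:indep}
Let $X_j,Y_j$, for $j\in[m]$, be subspaces of a vector space with $X_j\cap Y_j=0$. For each $A$ in some collection of subsets of $[m]$, let $v_A$ be a nonzero vector with $v_A\in X_j$ for $j\in A$ and $v_A\in Y_j$ for $j\notin A$. Then the $v_A$ are linearly independent.
\end{lemma}
\begin{proof}
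Otherwise, take a nontrivial relation $\sum_A\kappa_Av_A=0$ with as few nonzero terms as possible. It involves at least two sets, so some $j$ belongs to some but not all of them. Then
\[\sum_{A\ni j}\kappa_Av_A=-\sum_{A\not\ni j}\kappa_Av_A\in X_j\cap Y_j=0,\]
which gives a shorter relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $A\subseteq[m-1]$ with $|A|\le s-1$. The space $\bigcap_{j\in A}T_j$ has codimension at most $|A|t/s<t$, so it contains a nonzero vector. By (N2), it is preserved by every $N_{u,i}$ with $i\in[m]\setminus A$. Starting from a nonzero vector in it, apply such operators for as long as one of them gives a nonzero result. By (N1) the process stops, and it stops at a nonzero vector
\[v_A\in K_{[m]\setminus A}\cap\bigcap_{j\in A}T_j.\]
These vectors are independent by \eqref{eq:disjoint} and Lemma~\ref{lem:indep}. They all lie in $K_m$, so there are at most $\beta$ of them. If $d\ge2k-2$, then $s-1\ge k-2$, and all $2^{k-2}$ subsets of $[m-1]$ are counted.
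\end{proof}

\begin{remark}
The same proof works with only two repairable nodes when $k\ge3$. It then gives $\beta\ge2$, which recovers the main theorem of \cite{hw}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Using the basis in (N1), define subspaces of $\cR$ by
\[X_j=\{\psi:\psi T_j\subseteq T_j\},\qquad Y_j=\{\psi:N_{u,j}\psi=\psi N_{u,j}=0\text{ for all }u\}.\]
Let $\psi\in X_j\cap Y_j$. Then $\psi T_j\subseteq T_j\cap K_j=0$, and $\psi$ also vanishes on $N_{1,j}W$. By (N3), $\pi_jN_{1,j}$ is surjective, so $W=T_j+N_{1,j}W$. Hence $\psi=0$.

For $A\subseteq[m]$, let $\psi_A$ be a longest nonzero product of operators $N_{u,i}$ with $i\notin A$, allowing repetitions and the empty product. It exists by (N1). It lies in $X_j$ for $j\in A$ by (N2), and in $Y_j$ for $j\notin A$ by maximality. Since $t\ge s\ge2$, Lemma~\ref{lem:indep} gives
\[2^{k-1}\le\dim\cR=1+\binom t2\le\frac{t^2}2.\qedhere\]
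\end{proof}

\subsection{A Weighted Count}\label{sec:potential}
For $A\subseteq[m]$ and a subspace $Y\subseteq W$, let
\[r_A(Y)=\sum_{j\in A}\dim\pi_j(Y).\]
This measures how far $Y$ is from lying in $\bigcap_{j\in A}T_j$. Since $\pi_j(Y_1\cap Y_2)\subseteq\pi_j(Y_1)\cap\pi_j(Y_2)$, we have
\begin{equation}\label{eq:submod}
r_A(Y_1+Y_2)+r_A(Y_1\cap Y_2)\le r_A(Y_1)+r_A(Y_2).
\end{equation}
The next lemma provides a substitute for $v_A$ when $A$ is large.

\begin{lemma}\label{lem:dense}
For each $A\subseteq[m]$ there is a nonzero subspace $Y\subseteq K_{[m]\setminus A}$ with $r_A(Y)\le\frac{|A|}{s}\dim Y$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the minimum of $r_A(Y)/\dim Y$ over nonzero subspaces $Y\subseteq W$. Taking $Y=W$ shows that $\gamma\le|A|/s$. Let $Y$ attain the minimum, and let $N=N_{u,i}$ with $i\notin A$. For $j\in A$, (N2) shows that $N$ induces an operator on $W/T_j$. This operator maps $\pi_j(Y)$ onto $\pi_j(NY)$ and kills $\pi_j(Y\cap\ker N)$. Therefore
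\[r_A(NY)\le r_A(Y)-r_A(Y\cap\ker N)\le\gamma\dim Y-\gamma\dim(Y\cap\ker N)=\gamma\dim NY.\]
So $NY$ also attains the minimum, unless it is zero. Replace $Y$ by such a nonzero image for as long as possible. By (N1), this ends at a minimizer contained in $K_{[m]\setminus A}$.
\end{proof}

These subspaces need not be independent, so we count them with a potential function. Fix $\theta>0$. For disjoint $A,Z\subseteq[m]$ and real $\tau$, define
\[f_{A,Z}(\tau)=\max_{Y\subseteq K_Z}\bigl(\tau\dim Y-\theta\,r_A(Y)\bigr),\qquad
\Psi(A,Z)=\int_0^\infty e^{-\tau}f_{A,Z}(\tau)\,d\tau.\]
The maximum is over all subspaces, including zero. Thus $f_{A,Z}$ is piecewise linear, vanishes for $\tau\le0$, and lies between $0$ and $\tau t$ for $\tau\ge0$. Also $\Psi(\emptyset,Z)=\dim K_Z$.

\begin{lemma}\label{lem:split}
If $j\in[m]\setminus(A\cup Z)$, then
\[\Psi(A,Z)\ge\Psi(A\cup\{j\},Z)+(1-e^{-\theta})\,\Psi(A,Z\cup\{j\}).\]
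\end{lemma}
\begin{proof}
Fix $\tau$ and put $h(Y)=\tau\dim Y-\theta r_A(Y)$. Let $Y_1\subseteq K_Z$ attain $f_{A\cup\{j\},Z}(\tau)$, and let $Y_2\subseteq K_{Z\cup\{j\}}$ attain $f_{A,Z\cup\{j\}}(\tau)$. By \eqref{eq:disjoint}, $\pi_j$ is injective on $Y_2$, so $\dim(Y_1\cap Y_2)\le\dim\pi_j(Y_1)$. Since $Y_1+Y_2\subseteq K_Z$ and $Y_1\cap Y_2\subseteq K_{Z\cup\{j\}}$, inequality \eqref{eq:submod} gives
\begin{align*}
f_{A,Z}(\tau)+f_{A,Z\cup\{j\}}(\tau-\theta)
&\ge h(Y_1+Y_2)+h(Y_1\cap Y_2)-\theta\dim(Y_1\cap Y_2)\\
&\ge h(Y_1)-\theta\dim\pi_j(Y_1)+h(Y_2)\\
&=f_{A\cup\{j\},Z}(\tau)+f_{A,Z\cup\{j\}}(\tau).
\end{align*}
Multiply by $e^{-\tau}$ and integrate over $\tau\ge0$. The second term on the left contributes $e^{-\theta}\Psi(A,Z\cup\{j\})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Lemma~\ref{lem:dense} shows that $f_{A,[m]\setminus A}(\tau)\ge\max\{0,\tau-\theta|A|/s\}$. Integrating gives $\Psi(A,[m]\setminus A)\ge e^{-\theta|A|/s}$. Now start from $\Psi(\emptyset,\{m\})=\dim K_m$ and apply Lemma~\ref{lem:split} for $j=1,\dots,m-1$ in turn. We obtain
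\[\beta\ge\dim K_m\ge\sum_{A\subseteq[m-1]}(1-e^{-\theta})^{m-1-|A|}\,\Psi(A,[m]\setminus A)
\ge\bigl(1-e^{-\theta}+e^{-\theta/s}\bigr)^{k-2}.\]
For $\theta=\frac{s\ln s}{s-1}$, the base of the last expression is $\rho_s$.
\end{proof}

\section{Achievability}\label{sec:upper}
\subsection{Within a Factor of Two for $d\ge2k+2$}
\begin{theorem}\label{thm:lowrate}
Let $k\ge2$, $2k+2\le d\le n-1$ and $q\ge n$. There is an explicit $(n,k)$ piggybacking code over $\F_q$, with a Reed--Solomon base code and $t=s\,2^{k-1}$ substripes, that is optimal in the ``any $d$'' regime.
\end{theorem}

In this subsection $\beta=2^{k-1}$. The code has a core of $2\beta$ substripes, indexed by half of a Clifford algebra, and $\beta$ further blocks of $s-2$ substripes each. Each block holds a bivariate polynomial. A copy of that polynomial with its variables exchanged is piggybacked on the next block, and the last block in this chain is piggybacked on the core.

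\paragraph{The core.}
Let $\Cl$ be the $\F_q$-algebra with generators $e_0,\dots,e_k$ and relations
\[e_ie_{i'}=-e_{i'}e_i\quad(i\ne i'),\qquad e_0^2=\dots=e_{k-1}^2=0,\qquad e_k^2=1.\]
For a scalar polynomial $\lambda(z)=\sum_{i=0}^k\lambda_iz^i$, write $e(\lambda)=\sum_i\lambda_ie_i$. Then $\Cl$ is the Clifford algebra of the quadratic form $\lambda\mapsto\lambda_k^2$. We use the standard basis theorem, which holds for every quadratic form in every characteristic \cite[Chapter II]{chevalley}: for any ordered basis of the span of $e_0,\dots,e_k$, the $2^{k+1}$ increasing products of distinct basis elements form a basis of $\Cl$. The products of odd length span the odd part of $\Cl$, which does not depend on the basis chosen.

Call the increasing products of the $e_i$ \emph{monomials}. Let $O$ be the odd part, and let $G=O\cap e_0\Cl$ be the span of the odd monomials containing $e_0$. Then $\dim O=2\beta$ and $\dim G=\beta$. Define a space of $O$-valued polynomials by
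\[M=\Bigl\{\sum_{i=0}^kz^iv_i\ :\ v_i\in O,\ \sum_{i=0}^ke_iv_i=0\Bigr\}.\]
In an element of $M$, the coefficients $v_0,\dots,v_{k-1}$ are arbitrary and
\begin{equation}\label{eq:top}
v_k=-\sum_{i<k}e_ke_iv_i.
\end{equation}
If $v_0,\dots,v_{k-1}\in G$, then $v_k\in G$. Let $M_G\subseteq M$ consist of these $G$-valued elements. Since $e_0e(\lambda)+e(\lambda)e_0=0$, we also have
\begin{equation}\label{eq:sym}
e(\lambda)+\lambda(z)e_0\in M\qquad\text{whenever }\deg\lambda\le k.
\end{equation}

\begin{lemma}\label{lem:core}
For each $y\in\F_q$ there is a linear map $p_y:O\to G$ such that:
\begin{enumerate}
\item[(i)] $p_y$ is the identity on $G$, and $p_y(e(\lambda))=\lambda(y)e_0$ whenever $\deg\lambda\le k$;
\item[(ii)] if $H\in M$ and $p_y$ kills every coefficient of $H$, then $H(y)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Cl_y$ be the span of the increasing products of the elements $e((z-y)z^i)$, for $0\le i<k$. The squares and anticommutators of these elements are scalars, so $\Cl_y$ is a subalgebra. It contains $e(\lambda)$ whenever $\lambda(y)=0$. Apply the basis theorem to $e_0$ followed by these $k$ elements. It shows that
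\[\Cl=\Cl_y\oplus e_0\Cl_y,\]
that this decomposition respects parity, and that left multiplication by $e_0$ is injective on $\Cl_y$. Since $e_0^2=0$, we have $e_0\Cl_y=e_0\Cl$. Let $p_y$ be the projection on the second summand, restricted to $O$. Then (i) holds, because $e(\lambda)=e(\lambda-\lambda(y))+\lambda(y)e_0$.

For (ii), write $H=\sum_iz^iv_i$ with every $v_i\in\Cl_y$. Then $H(y)\in\Cl_y$ and
\[0=\sum_ie_iv_i=e_0H(y)+\sum_ie(z^i-y^i)\,v_i.\]
The first term on the right is in $e_0\Cl_y$ and the second is in $\Cl_y$. Hence $e_0H(y)=0$, and so $H(y)=0$.
\end{proof}

\paragraph{The code.}
The \emph{weight} of a monomial is the number of its factors among $e_0,\dots,e_{k-1}$. List the monomials of $G$ as $g_1,\dots,g_\beta$ in order of non-increasing weight. The only one of weight one is $e_0$, so $g_\beta=e_0$. We also write $g_0=e_0$, so that $g_0,\dots,g_{\beta-1}$ is the same basis in a different order.

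A message consists of $H\in M$ and $U^{(0)},\dots,U^{(s-3)}\in M_G$. Write
\[U(z,w)=\sum_{i=0}^{s-3}w^iU^{(i)}(z)=\sum_{b=1}^{\beta}U_b(z,w)\,g_b,\qquad U_{\beta+1}=0.\]
Each scalar polynomial $U_b$ has degree at most $k$ in its first variable and at most $s-3$ in its second. Label the nodes by distinct elements of $\F_q$. Node $x$ stores
\begin{align}
C_0(x)&=H(x)+x^{k+1}e\bigl(U_1(\,\cdot\,,x)\bigr)\in O,\label{eq:C0}\\
C_b(x;w)&=U_b(x,w)+x^{k+1}U_{b+1}(w,x)\in\F_q[w]\qquad(1\le b\le\beta).\label{eq:Cb}
\end{align}
The assumption $d\ge2k+2$ says that $k\le s-3$, so each $C_b(x;w)$ has degree at most $s-3$ in $w$. The substripes are the monomial coordinates of $C_0$ and the coefficients of the $C_b$. Their number is $2\beta+(s-2)\beta=s\beta$.

\begin{lemma}\label{lem:ispb}
The code \eqref{eq:C0}--\eqref{eq:Cb} is a piggybacking code whose base code is the Reed--Solomon code of dimension $k$.
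\end{lemma}
\begin{proof}
In each substripe, the first summand of \eqref{eq:C0} or \eqref{eq:Cb} is the value at $x$ of one monomial coordinate of $H$ or of some $U^{(i)}$. Take the coefficients of $1,z,\dots,z^{k-1}$ in that coordinate as the message chunk of the substripe. By \eqref{eq:top}, these chunks can be chosen freely and determine the message. Each substripe is the Reed--Solomon encoding of its chunk, plus the contribution of the coefficient of $z^k$, plus the second summand.

Order the blocks as $C_\beta,C_{\beta-1},\dots,C_1,C_0$, and order the coordinates of $C_0$ by non-decreasing weight. For $i<k$, multiplication by $e_ke_i$ either kills a monomial or raises its weight by one. By \eqref{eq:top}, each coefficient of $z^k$ therefore depends only on earlier chunks. The second summand of $C_b$ depends only on $U_{b+1}$, which is determined by the chunks of blocks $b+1,\dots,\beta$. These are also earlier. All the dependences are linear, as Definition~\ref{def:pb} requires.
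\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowrate}]
It remains to repair a node $y$ from any $d$ others. For a helper $x$, define elements of $G$ by
\[\xi_0=g_0,\qquad\xi_1=g_1+y^{k+1}g_0,\qquad\xi_b=g_b+(xy)^{k+1}\xi_{b-2}\quad(2\le b\le\beta).\]
The helper sends the $\beta$ coordinates of
\[D(x)=p_y(C_0(x))+\sum_{b=1}^\beta C_b(x;y)\,\xi_b\in G.\]
The bandwidth is $d\beta=dt/s$, so we only need to verify \eqref{eq:repair}.

We first express $D(x)$ in terms of the lost data. By Lemma~\ref{lem:core}(i),
\[D(x)=p_y(H(x))+\sum_{b=1}^\beta U_b(x,y)\,\xi_b+x^{k+1}\sum_{b=1}^\beta U_b(y,x)\,\xi_{b-1}.\]
In the last sum, substitute $U_b(y,x)=C_b(y;x)-y^{k+1}U_{b+1}(x,y)$, which is \eqref{eq:Cb} for node $y$. For $b\ge2$, the coefficient of $U_b(x,y)$ becomes $\xi_b-(xy)^{k+1}\xi_{b-2}=g_b$. Writing $\lambda(z)=U_1(z,y)$, we get
\begin{equation}\label{eq:D}
D(x)=J(x)+x^{k+1}\sum_{b=0}^{\beta-1}C_{b+1}(y;x)\,\xi_b,
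\qquad J(z)=p_y(H(z))+U(z,y)+y^{k+1}\lambda(z)e_0.
\end{equation}
Here $J$ is a $G$-valued polynomial of degree at most $k$. Write $J=\sum_{b=0}^{\beta-1}J_bg_b$.

Suppose that $D(x)=0$ for $d$ distinct helpers. We show by downward induction on $b=\beta-1,\dots,0$ that the polynomials $J_b$ and $C_{b+1}(y;\cdot)$ are zero. For these $b$, the vector $\xi_b-g_b$ lies in the span of $g_0,\dots,g_{b-1}$. Given the claim for larger indices, the $g_b$-coordinate of \eqref{eq:D} is therefore
\[J_b(x)+x^{k+1}C_{b+1}(y;x).\]
This polynomial in $x$ has degree at most $(k+1)+(s-3)=d-1$ and has $d$ roots, so it is zero. Since $\deg J_b\le k$, both of its summands are zero. This completes the induction.

It remains to show that $C_0(y)=0$. We know that
\[0=C_b(y;y)=U_b(y,y)+y^{k+1}U_{b+1}(y,y)\qquad(1\le b\le\beta).\]
As $U_{\beta+1}=0$, it follows that $U(y,y)=0$, and in particular $\lambda(y)=0$. Consider
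\[H^*(z)=H(z)+U(z,y)+y^{k+1}\bigl(e(\lambda)+\lambda(z)e_0\bigr).\]
This lies in $M$, by \eqref{eq:sym} and because $U(z,y)\in M_G$. By Lemma~\ref{lem:core}(i) and $\lambda(y)=0$, we have $p_y(H^*(z))=J(z)=0$ as polynomials. Lemma~\ref{lem:core}(ii) now gives
\[0=H^*(y)=H(y)+y^{k+1}e(\lambda)=C_0(y).\]
Thus all the contents of node $y$ vanish, which is \eqref{eq:repair}.
\end{proof}

\subsection{General $d$}
\begin{theorem}\label{thm:allrate}
Let $2\le k<d\le n-1$ and $q\ge n+s-1$. There is an $(n,k)$ piggybacking code over $\F_q$ with $t\le2^ns^{5n/s}$ substripes that is optimal in the ``any $d$'' regime.
\end{theorem}

We extract small families from the codes of Theorem~\ref{thm:lowrate} and combine them by the following product.

\begin{lemma}\label{lem:product}
Given a nilpotent $(m',s)$-family of dimension $t'$ and a nilpotent $(m'',s)$-family of dimension $t''$ over $\F_q$, there is a nilpotent $(m'+m'',s)$-family of dimension $t't''$ over $\F_q$.
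\end{lemma}
\begin{proof}
On $W'\otimes W''$, take the subspaces $T'_j\otimes W''$ with the operators $N'_{u,j}\otimes I$, and the subspaces $W'\otimes T''_j$ with the operators $I\otimes N''_{u,j}$. All these operators are strictly lower triangular in the lexicographically ordered product basis, which gives (N1). An operator from one factor preserves every subspace from the other factor. The remaining cases of (N2), and (N3), follow by tensoring with the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allrate}]
By Lemma~\ref{lem:tocode}, it suffices to find a nilpotent $(n,s)$-family of dimension at most $2^ns^{5n/s}$.

Suppose that $s\ge8$. For $1\le m\le s-4$, apply Theorem~\ref{thm:lowrate} with dimension $m+1$, with $m+s$ helpers, and with length $m+s+1$. Its hypotheses hold, since $m+s\ge2(m+1)+2$ and $m+s+1\le2s-3\le q$. Lemma~\ref{lem:tofamily} then gives a nilpotent $(m,s)$-family of dimension $s2^m$. Write $n$ as a sum of $\lceil n/(s-4)\rceil\le2n/s+1\le3n/s$ such integers $m$. Lemma~\ref{lem:product} gives an $(n,s)$-family of dimension at most $2^ns^{3n/s}$.

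Suppose that $s\le7$. Take $W=\F_q[z]/(z^s)$, let $T_1$ be the span of $1,z,\dots,z^{s-2}$, and let $N_{u,1}$ be multiplication by $z^u$. This is a nilpotent $(1,s)$-family. The product of $n$ copies has dimension $s^n$, which is at most $2^ns^{5n/s}$ because $s^{s-5}\le2^s$ for $s\le7$.
\end{proof}

\begin{corollary}\label{cor:min}
Let $\beta^*(n,k,d)$ be the least value of $t/s$ among $(n,k)$ piggybacking codes, over all finite fields, that are optimal in the ``any $d$'' regime.
\begin{enumerate}
\item If $d\ge2k+2$, then $2^{k-2}\le\beta^*\le2^{k-1}$.
\item If $n-k=o(k)$ and $d-k\to\infty$, then $\log_2\beta^*=(1+o(1))k$.
\item If $d=n-1>k\ge3$, then $\log_2\beta^*=\Theta(k)$, with absolute implied constants.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part combines Theorems~\ref{thm:lower}(a) and~\ref{thm:lowrate}. Theorems~\ref{thm:lower}(b) and~\ref{thm:allrate} give
\[(k-2)\log_2\rho_s\le\log_2\beta^*\le n\Bigl(1+\frac{5\log_2s}{s}\Bigr).\]
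This proves the second part and the lower bound in the third. For the upper bound in the third, use the first part if $d\ge2k+2$. Otherwise $n\le2k+2$, and the display applies.
\end{proof}

\section{Conclusion}\label{sec:concl}
With a scalar base code, linear piggybacks and linear repair from any $d>k$ helpers, meeting the cut-set bound requires a number of substripes exponential in $k$. This holds even at low rates, where general codes need only $d-k+1$ substripes. We determined the minimum within a factor of two for $d\ge2k+2$, and we determined its exponent when the rate tends to one and $d-k$ grows. The following questions are not settled by our results.
\begin{enumerate}
\item For $d\ge2k+2$ and $k\ge3$, where does $\beta^*$ lie between $2^{k-2}$ and $2^{k-1}$?
\item Does $\beta\ge2^{k-2}$ also hold for $d<2k-2$?
\item For $d<2k+2$ and $n$ much larger than $k$, is $\beta^*=2^{O(k)}$? Theorem~\ref{thm:allrate} gives only $2^{O(n)}$.
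\item Do exponential lower bounds persist if each node may choose its own set of $d<n-1$ helpers, or if the piggybacks may be nonlinear?
\end{enumerate}

\end{document}
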